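# One Soldier Makes Min-Aggregated Colonel Blotto ∃ℝ-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

We study discrete two-level Colonel Blotto games with explicitly listed payoffs, in which the objective is the smallest expected battlefield payoff. Afiouni, Černý, Ling and Kroer showed that such a game has a Nash equilibrium, computable by linear programming, when the minimizing player has no soldiers. We show that this tractability ends at the first soldier. With one minimizing soldier, deciding whether an equilibrium exists and deciding whether the min-max value is at most a given number are both complete for the existential theory of the reals (∃ℝ). This holds for monotone payoffs and trivial subgames. The minimizer's equilibrium strategies can form any compact semialgebraic set, up to homeomorphism.

With one minimizing soldier, $n$ battlefields and payoffs in $[0,1]$, the min-max value can be approximated within $\varepsilon$ using $n^{\lceil1/\varepsilon\rceil}$ linear programs. Under the Exponential Time Hypothesis, every algorithm needs exponent $\Omega(\varepsilon^{-1/3})$, already for two-action subgames. If instead the maximizer has one soldier and payoffs are monotone, equilibrium existence is decidable in polynomial time, but the min-max problem remains ∃ℝ-complete.

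## 1 Introduction

In a Colonel Blotto game, two players divide their soldiers among battlefields without seeing each other's choice. There are exponentially many allocations, yet the zero-sum game with additive payoffs can be solved in polynomial time (Ahmadinejad et al. 2019; Behnezhad et al. 2023).

Afiouni et al. (2025) introduced a two-level version, in which each battlefield hosts a matrix game whose entries depend on the soldiers sent there. They also considered the *min aggregator*, under which the maximizing player receives the smallest of her expected battlefield payoffs. For discrete soldiers they proved two facts about it. In the *one-sided* model, where only the maximizer has soldiers, a Nash equilibrium (NE) exists and is computable in polynomial time. In the *two-sided* model an NE can fail to exist, although max-min and min-max strategies always do.

This leaves room for a stronger positive result. One could hope to recognize the two-sided games that have an equilibrium, and to compute both players' safest strategies in the others, at least when the minimizer has few soldiers. In this paper we show how much of this is possible. The maximizer's problem is always a linear program, but the minimizer's problem is hard as soon as he has one soldier.

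We make three contributions, collected in Table 1.

First, for one minimizing soldier, we realize the solution set of any system of quadratic inequalities in the unit cube as the set of the minimizer's equilibrium strategies (Theorem 3). Equilibrium existence and the min-max problem are therefore ∃ℝ-complete. In particular they are NP-hard, and they are not in NP unless NP = ∃ℝ. The games are monotone, meaning that an extra soldier never hurts its owner on the battlefield where it stands.

Second, for one minimizing soldier and payoffs in $[0,1]$, we give an additive approximation scheme and prove that its exponent must grow polynomially in $1/\varepsilon$ under the Exponential Time Hypothesis (Theorem 4).

Third, for monotone games with one maximizing soldier, we show that the two exact problems separate: existence is easy, while the min-max problem stays ∃ℝ-complete (Proposition 3 and Theorem 5).

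| Setting | Max-min value | Does an NE exist? | Min-max problem |
|---|---|---|---|
| Minimizer has no soldiers (Afiouni et al.) | P | always | P |
| Minimizer has one soldier | P | ∃ℝ-complete | ∃ℝ-complete |
| Maximizer has one soldier | P | P | ∃ℝ-complete |
| Arbitrary budgets | P | ∃ℝ-complete | ∃ℝ-complete |

*Table 1: Monotone discrete games with the min aggregator and explicit payoffs. Budgets that are not specified are part of the input.*

**Related work.** Pollatos and Kontogiannis (2026) and Bichler and Ghosh (2026) prove PPAD-hardness for general-sum and multiplayer Blotto games with additive payoffs, where equilibria always exist. The former hide arbitrary matrices in monotone payoffs by adding terms that cancel across battlefields. We use a related idea, but under the min aggregator the battlefield weights are unknown, so the cancellation itself must be enforced. Behnezhad et al. (2019) study a different nonconvex objective, the probability of reaching a target payoff.

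Our min-max problem is a structured team-maxmin problem (von Stengel and Koller 1997), in which one teammate allocates and the other picks the battlefield that counts. For arbitrary three-player payoff tables, that problem is NP-hard (Borgs et al. 2010) and ∃ℝ-complete (Hansen 2019), and totally mixed Nash equilibria satisfy a universality theorem (Datta 2003). These results do not cover our games, in which each payoff depends on one battlefield and only the budgets link the battlefields. Sums of linear ratios appear in our proofs. Their NP-hardness goes back to Matsui (1996); see also Freund and Jarre (2001).

## 2 Preliminaries

There are $n$ battlefields. Player 1, the minimizer, allocates $m_1$ indivisible soldiers. Player 2, the maximizer, allocates $m_2$. If they send $j$ and $k$ soldiers to battlefield $i$ and play actions $\alpha_1,\alpha_2$ there, its payoff is $u_i(\alpha_1,\alpha_2,j,k)$. We omit the action of a player who has only one, and call a subgame *trivial* if both players have only one. A game is *monotone* if every $u_i$ is nonincreasing in $j$ and nondecreasing in $k$. The input lists all payoffs as rationals, and $|G|$ denotes its length.

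Each player randomizes over allocations and actions, independently of the opponent. A strategy matters only through its distribution of (soldier count, action) on each battlefield. These marginals form polytopes $\Gamma_1,\Gamma_2$ with polynomial-size flow formulations (Behnezhad et al. 2023; Afiouni et al. 2025). For $y\in\Gamma_1$ and $x\in\Gamma_2$, the expected payoff $U_i(y,x)$ on battlefield $i$ is bilinear. Put

$$U=\min_iU_i,\qquad \mathrm{BR}(y)=\max_xU(y,x),\qquad \underline v=\max_x\min_yU(y,x),\qquad \overline v=\min_y\mathrm{BR}(y).$$

An NE is a saddle point of $U$. One exists if and only if $\overline v=\underline v$, and $y$ is part of one if and only if $\mathrm{BR}(y)\le\underline v$. The *min-max problem* asks whether $\overline v\le t$ for a given rational $t$.

The class ∃ℝ consists of the problems reducible in polynomial time to the solvability of polynomial inequalities over the reals. It contains NP.

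**Proposition 1.** *For arbitrary budgets:*

*(a) $\mathrm{BR}(y)\le t$ if and only if some probability vector $p$ satisfies $\sum_ip_iU_i(y,x)\le t$ for every pure strategy $x$.*

*(b) The value $\underline v$ and a max-min strategy are computable in polynomial time.*

*(c) Equilibrium existence and the min-max problem are in ∃ℝ.*

We use two known theorems.

**Theorem 1** (Afiouni et al. 2025, Corollary 2). *If $m_1=0$, an NE exists and is computable in polynomial time.*

**Theorem 2** (Abrahamsen, Adamaszek and Miltzow 2018, Theorem 7). *It is ∃ℝ-complete to decide whether a system of equations of the forms $X=1$, $X+Y=Z$ and $XY=1$ has a solution with all variables in $[1/2,2]$.*

A *quadratic set* is a subset $S$ of $[0,1]^\nu$ given by weak inequalities of degree at most two with rational coefficients. By rescaling Theorem 2, deciding whether $S\ne\emptyset$ is ∃ℝ-hard.

We use the Exponential Time Hypothesis (ETH) in the form given by the sparsification lemma (Impagliazzo, Paturi and Zane 2001): for some $\delta>0$, 3SAT with $\nu$ clauses cannot be solved in time $O(2^{\delta\nu})$.

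## 3 Colonel Blotto with One Minimizing Soldier

Let $m_1=1$, and let $b_i$ be the probability that the soldier goes to battlefield $i$.

### 3.1 Exact Computation

Proposition 1(a) turns each allocation of Player 2 into an inequality on $p$ and $b$. We want to prescribe a list of such inequalities and make all other allocations harmless, while keeping the payoffs monotone.

We use battlefields $1,\dots,N$ and a reserve battlefield $0$. Call an allocation *balanced* if battlefields $1,\dots,N$ receive the same number $r$ of soldiers. Each value of $r$ will encode one inequality. Strict concavity penalizes the unbalanced allocations, in the spirit of Behrend (1946).

**Lemma 1.** *Let $0\le c\le m$ and $\varphi(k)=(k-c)(3m-k)$. On $[0,m]$ we have $\varphi'\ge m$ and $|\varphi|\le3m^2$. If integers $k_1,\dots,k_N$ with mean $\mu$ are not all equal, then*

$$\sum_i\varphi(k_i)-N\varphi(\mu)\le-\tfrac12 .$$

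This penalty works when the weights are nearly uniform. We therefore store the unknowns of a quadratic system in small deviations of the weights from uniformity. Write $z=(\xi,\zeta)\in\mathbb R^D\times\mathbb R^D$, and let $Z=\{z\ge0:\|z\|_1\le1\}$.

**Lemma 2.** *Let $N=5D+1$ and let $\theta\in(0,1/2]$ be rational. In polynomial time one can construct rational affine functions $a_i,d_i$ on $\mathbb R^{2D}$, for $i\in[N]$, with the following properties.*

*(i) The map $d=(d_1,\dots,d_N)$ is injective and $\sum_id_i\equiv N$. On $Z$, we have $\sum_i|d_i-1|\le\theta$ and $0\le a_i\le d_i$.*

*(ii) On $Z$, the ratios $\beta_i=a_i/d_i$ satisfy $\sum_i\beta_i\ge1$, with equality exactly when $\zeta_e=\xi_e^2$ for all $e\in[D]$.*

*(iii) Where equality holds, each $\xi_e$ is a fixed rational affine function of one of the $\beta_i$.*

The balanced allocations will force $p_1,\dots,p_N$ to be proportional to $d(z)$, for some $z$ in a polytope of our choice, and will force $b_i\ge\beta_i(z)$. Having only one soldier means $\sum_ib_i\le1$. This one constraint then imposes all the equations $\zeta_e=\xi_e^2$.

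**Theorem 3** (Universality). *Given a quadratic set $S$, one can construct in polynomial time a monotone game with $m_1=1$, trivial subgames and $\underline v=0$, together with a rational affine map that sends the set of Player 1's equilibrium strategies homeomorphically onto $S$.*

**Corollary 1.** *Equilibrium existence and the min-max problem are ∃ℝ-complete for monotone games with $m_1=1$ and trivial subgames.*

The next corollary needs no complexity assumption. In contrast, every one-sided game has a rational equilibrium.

**Corollary 2.** *Among monotone games with $m_1=1$, trivial subgames and rational payoffs:*

*(a) every compact semialgebraic set is homeomorphic to Player 1's set of equilibrium strategies in some game;*

*(b) for every $\nu$, there is a game of size $\mathrm{poly}(\nu)$ in which Player 1 has a unique equilibrium strategy, and one of its probabilities has algebraic degree $2^\nu$.*

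### 3.2 Approximation

Once $b$ is fixed, the game is one-sided. Enumerating $b$ on a grid therefore gives an approximation scheme.

**Proposition 2.** *If $m_1=1$ and payoffs lie in $[0,1]$, a strategy $y$ with $\mathrm{BR}(y)\le\overline v+\varepsilon$, and the number $\mathrm{BR}(y)$, can be computed in time $n^{\lceil1/\varepsilon\rceil}\mathrm{poly}(|G|,1/\varepsilon)$.*

The lower bound uses a separate reduction, in which the subgames matter. A second action for Player 2 caps the benefit of raising $b_i$ beyond $1/q$. Player 1 must then select $q$ battlefields, and Player 2's allocations test the selection.

**Theorem 4.** *Consider monotone games with $m_1=1$ and payoffs in $[0,1]$, in which Player 1 has one action and Player 2 has at most two on each battlefield.*

*(a) Unless P = NP, no algorithm approximates $\overline v$ within additive error $\varepsilon$ in time $\mathrm{poly}(|G|,1/\varepsilon)$.*

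*(b) Under ETH there is $c>0$ such that, for every sufficiently small fixed $\varepsilon$, no algorithm does so in time $O(|G|^{c\,\varepsilon^{-1/3}})$.*

**Remark 1.** Corollary 1 and Theorem 4 hold for every fixed $m_1\ge1$. In the constructions, replace $j$ by the indicator of $j=m_1$, and let $b_i$ be the probability that all soldiers go to battlefield $i$. The proofs use only $\sum_ib_i\le1$.

## 4 Colonel Blotto with One Maximizing Soldier

Now let $m_2=1$, with $m_1$ part of the input. A max-min strategy identifies the battlefields that Player 1 must hold down, which makes existence easy to decide.

**Proposition 3.** *For monotone games with $m_2=1$, one can decide in polynomial time whether an NE exists, and find one if it does.*

This does not help Player 1 when there is no equilibrium. We can apply Lemma 1 to his allocations instead, and store $z$ in his distribution over balanced allocations.

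**Theorem 5.** *The min-max problem is ∃ℝ-complete for $m_2=1$. This holds even if all payoffs are strictly decreasing in $j$ and strictly increasing in $k$, and all subgames but one are trivial.*

## 5 Conclusion

Unless P = ∃ℝ, the polynomial-time algorithm for the one-sided min aggregator does not extend to a single minimizing soldier. In that setting it does extend to an approximation scheme. Under ETH the best exponent lies between $\Omega(\varepsilon^{-1/3})$ and $O(\varepsilon^{-1})$. We have not closed this gap, and our scheme does not cover general $m_1$. Our hard instances use general monotone payoffs, so the classical winner-takes-all payoffs also remain open.

## References

- Abrahamsen, M.; Adamaszek, A.; and Miltzow, T. 2018. The art gallery problem is ∃ℝ-complete. *STOC*. arXiv:1704.06969.
- Afiouni, S.; Černý, J.; Ling, C. K.; and Kroer, C. 2025. Colonel Blotto with battlefield games. arXiv:2511.06518.
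- Ahmadinejad, A.; et al. 2019. From duels to battlefields: Computing equilibria of Blotto and other games. *Math. Oper. Res.* 44.
- Behnezhad, S.; et al. 2019. Optimal strategies of Blotto games: Beyond convexity. *EC*. arXiv:1901.04153.
- Behnezhad, S.; et al. 2023. Fast and simple solutions of Blotto games. *Oper. Res.* 71.
- Behrend, F. A. 1946. On sets of integers which contain no three terms in arithmetical progression. *PNAS* 32.
- Bichler, M.; and Ghosh, A. 2026. The complexity of discrete Colonel Blotto games. arXiv:2612.00487.
- Bochnak, J.; Coste, M.; and Roy, M.-F. 1998. *Real Algebraic Geometry*. Springer.
- Borgs, C.; et al. 2010. The myth of the folk theorem. *Games Econ. Behav.* 70.
- Datta, R. S. 2003. Universality of Nash equilibria. *Math. Oper. Res.* 28.
- Freund, R. W.; and Jarre, F. 2001. Solving the sum-of-ratios problem by an interior-point method. *J. Global Optim.* 19.
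- Hansen, K. A. 2019. The real computational complexity of minmax value and equilibrium refinements in multi-player games. *Theory Comput. Syst.* 63.
- Impagliazzo, R.; Paturi, R.; and Zane, F. 2001. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63.
- Matsui, T. 1996. NP-hardness of linear multiplicative programming and related problems. *J. Global Optim.* 9.
- Pătraşcu, M.; and Williams, R. 2010. On the possibility of faster SAT algorithms. *SODA*.
- Pollatos, V.; and Kontogiannis, A. 2026. The complexity of computing Nash equilibria in Colonel Blotto games. arXiv:2610.05956.
- von Stengel, B.; and Koller, D. 1997. Team-maxmin equilibria. *Games Econ. Behav.* 21.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

(a) Fix $y$. Then $\mathrm{BR}(y)$ is the value of the matrix game in which Player 2 picks a pure strategy $x$, an opponent picks $i$, and the payoff is $U_i(y,x)$. Apply the minimax theorem.

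(b) We have $\underline v=\max\{t: x\in\Gamma_2,\ \min_{y\in\Gamma_1}U_i(y,x)\ge t\text{ for all }i\}$. Dualizing the $n$ inner programs separately gives one linear program of polynomial size.

(c) By (a), $\overline v\le t$ holds if and only if there are $y$ and $p$ with $\max_{x\in\Gamma_2}\sum_ip_iU_i(y,x)\le t$. Dualizing this maximum gives a polynomial-size system of quadratic inequalities. For equilibrium existence, take $t=\underline v$. ∎

### A.2 Proof of Lemma 1

On $[0,m]$ we have $\varphi'(k)=3m+c-2k\ge m$, and the two factors of $\varphi$ have absolute values at most $m$ and $3m$. The displayed difference equals $-\sum_i(k_i-\mu)^2$. Two distinct integers contribute at least $1/2$ to that sum of squares. ∎

### A.3 Proof of Lemma 2

For $(s,t)\in[2,3]\times[4,9]$, define

$$\rho_1=\frac{s-1}{t-s},\quad\rho_2=\frac{s+1}{t+s},\quad\rho_3=\frac{t-1}{s-1},\quad\rho_4=\frac{t-1}{s+1},\quad\rho_5=\frac{10s-2t-2}{s}.$$

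All denominators are positive, and all five ratios lie in $[0,10]$. We have

$$\rho_1+\rho_2+\rho_3+\rho_4=\frac{2s(t-1)}{t^2-s^2}+\frac{2s(t-1)}{s^2-1}=\frac{2s(t-1)^2(t+1)}{(t^2-s^2)(s^2-1)}.$$

Since $s^2(t-1)^2-(t^2-s^2)(s^2-1)=(t-s^2)^2$, adding $\rho_5=10-2(t+1)/s$ gives

$$\sum_{h=1}^5\rho_h=10+\frac{2(t+1)\,(t-s^2)^2}{s\,(s^2-1)(t^2-s^2)}.\tag{1}$$

Put $\eta=\theta/(4N)$. For each $e\in[D]$, substitute

$$s=2+\eta\xi_e,\qquad t=4+4\eta\xi_e+\eta^2\zeta_e .$$

For $z\in Z$ this point lies in the rectangle, and $t-s^2=\eta^2(\zeta_e-\xi_e^2)$.

Index $1,\dots,5D$ by the pairs $(e,h)$. Let $d_{e,1},\dots,d_{e,5}$ be the five denominators divided by $2,6,1,3,2$, respectively. Let $a_{e,h}=d_{e,h}\rho_h/(10D)$, which is affine. Finally, let $d_N=N-\sum_{e,h}d_{e,h}$ and $a_N=0$.

On $Z$, each $d_{e,h}$ lies in $[1,1+2\eta]$, so $\sum_i|d_i-1|\le20D\eta\le\theta$. Also $0\le a_i\le d_i$, because $\rho_h\in[0,10]$. The functions $d_{e,3}=1+\eta\xi_e$ and $d_{e,1}=1+(3\eta\xi_e+\eta^2\zeta_e)/2$ determine $(\xi_e,\zeta_e)$. This proves (i). Summing (1) over $e$ proves (ii). If $t=s^2$, then $\rho_4=s-1$, so $\beta_{e,4}=(1+\eta\xi_e)/(10D)$. This proves (iii). ∎

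### A.4 Proof of Theorem 3

**Normal form.** Let $S$ have variables $X_1,\dots,X_\nu$, and put $D=\nu+\binom\nu2$. Let $\xi_1,\dots,\xi_D$ stand for the quantities $X_a/(4D)$ and $(X_a+X_{a'})/(4D)$ with $a<a'$. Let $\zeta_e$ stand for $\xi_e^2$. For $X\in[0,1]^\nu$, the resulting point $z$ lies in $Z$.

Every quadratic polynomial in $X$ is an affine function of $z$. Let $P\subseteq Z$ be the polytope cut out by the inequalities of $S$ rewritten in this way, the bounds $0\le X_a\le1$, and the linear relations among the $\xi_e$. Then

$$T=\{z\in P:\zeta_e=\xi_e^2\text{ for all }e\}$$

is mapped bijectively onto $S$ by reading off $X$ from $\xi$. If $P$ is empty, replace it by $\{(0,1)\}$ with $D=1$; the set $T$ stays empty. So we may assume $P\neq\emptyset$. Write $P=\{z:\lambda_l(z)\le0,\ l\in[L]\}$, with affine $\lambda_l$ scaled so that $|\lambda_l|\le1$ on $Z$.

**Tests.** Put $N=5D+1$, $R=L+2N+2$ and $m=NR$. Apply Lemma 2 with $\theta=1/(12m^2)$, and let $\pi$ be a rational affine left inverse of $d$. For $w\in\mathbb R^N$ with $\sum_iw_i=N$, consider the $L+2N$ tests

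$$\lambda_l(\pi(w))\le0,\qquad w_i-d_i(\pi(w))\le0,\qquad a_i(\pi(w))-b_iw_i\le0 .$$

Both $w$ and $d(\pi(w))$ sum to $N$, so the middle tests force them to be equal. Hence all tests hold if and only if $w=d(z)$ for some $z\in P$ with $b_i\ge\beta_i(z)$ for all $i\in[N]$.

Number the tests $r=3,\dots,R$. Multiply each constant term by $\sum_iw_i/N$, which equals 1. After scaling by a positive rational, test $r$ reads

$$\sum_{i=1}^Nw_i(g_{r,i}-b_ih_{r,i})\le0,\qquad\text{where } h_{r,i}\ge0\text{ and }|g_{r,i}|+h_{r,i}\le\frac1{4N}.$$

Set $g_{r,i}=h_{r,i}=0$ for all other $r\in\{0,\dots,m\}$.

**The game.** Take $m_1=1$, $m_2=m$, and $\varphi$ from Lemma 1 with $c=1$. Define

$$u_i(j,k)=\varphi(k)+g_{k,i}-j\,h_{k,i}\quad(i\in[N]),\qquad u_0(j,k)=-N\varphi\Big(\frac{m-k}N\Big).$$

The game has polynomial size. It is monotone because $h\ge0$ and $\varphi'\ge m$.

The payoff $U_i$ depends on Player 1 only through $b_i$, and $U_0$ does not depend on him. So $\mathrm{BR}(b)$ is defined for every $b\in[0,1]^N$, whatever its sum, and the proof of Proposition 1(a) still applies.

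**Claim.** *For $b\in[0,1]^N$, we have $\mathrm{BR}(b)\le0$ if and only if some $z\in P$ satisfies $b_i\ge\beta_i(z)$ for all $i\in[N]$.*

The balanced allocations have $k_1=\dots=k_N=r$ with $0\le r\le R$. Under weights $(w_0,\dots,w_N)$, such an allocation has weighted payoff

$$\varphi(r)\Big(\sum_{i=1}^Nw_i-Nw_0\Big)+\sum_{i=1}^Nw_i(g_{r,i}-b_ih_{r,i}).\tag{2}$$

Suppose $\mathrm{BR}(b)\le0$. By Proposition 1(a), some nonzero nonnegative weights make (2) nonpositive for every $r$. Since $\varphi(0)<0<\varphi(2)$, the cases $r=0$ and $r=2$ give $\sum_{i\ge1}w_i=Nw_0$. Thus $w_0>0$, and we may scale so that $w_0=1$. The cases $r=3,\dots,R$ now say that all tests hold, which gives the required $z$.

Conversely, given $z$, take $w_0=1$ and $w_i=d_i(z)>0$. All tests hold, so (2) is nonpositive for every $r$. Consider an unbalanced allocation, and let $\mu=(m-k_0)/N$ be the mean of $k_1,\dots,k_N$. By Lemma 1, its weighted payoff is

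$$\Big(\sum_i\varphi(k_i)-N\varphi(\mu)\Big)+\sum_i(w_i-1)\varphi(k_i)+\sum_iw_i(g_{k_i,i}-b_ih_{k_i,i})\le-\frac12+3m^2\theta+\frac14=0 .$$

Proposition 1(a) gives $\mathrm{BR}(b)\le0$. This proves the claim.

**Max-min value.** The balanced allocation with $r=1$ gives payoff 0 on every battlefield, whatever Player 1 does. So $\underline v\ge0$.

Since $P\ne\emptyset$ and $\beta_i\le1$, the claim applies to $b=(1,\dots,1)$. Thus for every $x$, some battlefield has nonpositive expected payoff when Player 1's soldier is on it. He can respond by sending the soldier there, so $\underline v=0$.

**Equilibria.** A distribution $(b_0,\dots,b_N)$ is therefore an equilibrium strategy if and only if some $z\in P$ has $b_i\ge\beta_i(z)$ for all $i\in[N]$. In that case

$$1\ge\sum_{i\ge1}b_i\ge\sum_{i\ge1}\beta_i(z)\ge1 .$$

By Lemma 2(ii), the set of equilibrium strategies is exactly $\{(0,\beta(z)):z\in T\}$. By Lemma 2(iii), a rational affine map recovers $\xi$, and hence $X$, from such a strategy. This map is a continuous bijection from a compact set onto $S$, so it is a homeomorphism. ∎

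### A.5 Proofs of Corollaries 1 and 2

In the game of Theorem 3, the statements "$S\ne\emptyset$", "an NE exists" and "$\overline v\le0$" are equivalent. Theorem 2 and Proposition 1(c) now give Corollary 1.

Every compact semialgebraic set is homeomorphic to a finite simplicial complex (Bochnak, Coste and Roy 1998, Theorem 9.2.1). After barycentric subdivision, the faces of the complex are exactly the cliques of its graph. The complex is then homeomorphic to the quadratic set given by $\sum_aX_a=1$ and $X_aX_{a'}=0$ for all distinct nonadjacent vertices $a,a'$. This proves Corollary 2(a).

For (b), take $X_0=1/2$ and $X_a^2=X_{a-1}$ for $a\in[\nu]$. The solution in the cube is unique, and $X_\nu=2^{-1/2^\nu}$ has degree $2^\nu$ by Eisenstein's criterion. By Lemma 2(iii), $X_\nu$ is a rational affine function of a single equilibrium probability, which must have the same degree. ∎

### A.6 Proof of Proposition 2

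Let $K=\lceil1/\varepsilon\rceil$. Describe a min-max strategy by $b$ and by two action distributions per battlefield, one for when the soldier is present and one for when it is absent. Round the partial sums of $b$ down to multiples of $1/K$. This gives a distribution $b'$ with $Kb'$ integral and $|b_i-b_i'|\le1/K$ for all $i$. Keep the action distributions. Against any $x$, each $U_i$ changes by at most $1/K$, and so does their minimum.

There are at most $n^K$ candidates for $b'$. Fixing one yields a one-sided game. Player 1's action on battlefield $i$ is a pair of original actions, and the payoff averages them with weights $b_i'$ and $1-b_i'$. Solve each such game by Theorem 1, and return the one with the smallest value. ∎

### A.7 Proof of Theorem 4

The notation in this proof is local. We reduce from the following covering problem. The input consists of integers $2\le q\le N$, an integer $M$ in unary, vectors $s_1,\dots,s_N\in\{0,\dots,M\}^W$, and a target $\tau\in\{0,\dots,qM\}^W$. A *cover* is a set $H$ of $q$ indices with $\sum_{i\in H}s_i\ge\tau$. We construct in polynomial time a game with payoffs in $[-1,1]$ such that

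$$\text{a cover exists}\ \Rightarrow\ \overline v\le0,\qquad\text{no cover exists}\ \Rightarrow\ \overline v\ge\frac1{8q^2W}.\tag{3}$$

**The game.** Put $B=qM+1$ and $m_2=m=q(BW^2+M)$. On battlefield $i\in[N]$, *level* $w\in[W]$ costs $Bw^2+s_{i,w}$ soldiers, and level 0 costs nothing. Let $\ell_i(k)$ be the highest level costing at most $k$.

For $0\le t\le qW$, let $Q(t)$ be the least sum of squares of $q$ integers in $\{0,\dots,W\}$ with sum $t$. Define $C(t)=BQ(t)+\tau_w$ if $t=qw$ for some $w\in[W]$, and $C(t)=BQ(t)$ otherwise. Since $Q$ is strictly increasing and $B>qM$, the function $C$ is strictly increasing. Let $I(k)=\max\{t:C(t)\le k\}$.

Put $\eta=1/(2q)$. Player 2 has actions $\alpha\in\{0,1\}$ on each battlefield $i\in[N]$, and

$$u_i(\alpha,j,k)=\eta\Big(\frac{\ell_i(k)}W-\frac12\Big)+\alpha\Big(\frac1q-j\Big),\qquad u_0(j,k)=\eta\Big(\frac12-\frac{I(m-k)}{qW}\Big).$$

The game is monotone. Against $b$, the best action on battlefield $i$ gives

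$$U_i=\eta\Big(\frac{\mathbb E\,\ell_i(k_i)}W-\frac12\Big)+\sigma_i,\qquad\text{where }\sigma_i=\max\Big\{0,\frac1q-b_i\Big\}.$$

**A cover $H$ exists.** Any choice of levels on $H$ with sum $t$ costs at least $C(t)$. This is immediate unless $t=qw$ with $w\in[W]$. In that case, equal levels cost at least $Bqw^2+\tau_w$ because $H$ is a cover, and unequal levels cost at least $B(qw^2+1)$.

Consequently every allocation satisfies $\sum_{i\in H}\ell_i(k_i)\le I(m-k_0)$. Let $b$ be uniform on $H$. Then $\sigma_i=0$ on $H$, so every response satisfies $U_0+\frac1q\sum_{i\in H}U_i\le0$. Hence $\overline v\le0$.

**No cover exists.** Fix $b$. Put $\gamma=1/(4qW)$, $\rho=1/2+\gamma$ and $J=\{i\in[N]:\sigma_i<\eta\rho\}$. Every $i\in[N]\setminus J$ has $U_i\ge\eta\gamma$ even without soldiers. We give a response that also has $U_i\ge\eta\gamma$ on $J$, and that satisfies

$$\mathbb E\,I(m-k_0)\le\rho qW-\tfrac12.\tag{4}$$

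Inequality (4) implies $U_0\ge\eta(\frac12-\rho+2\gamma)=\eta\gamma$. Since $\eta\gamma=1/(8q^2W)$, this will prove (3). In both cases below, unused soldiers go to battlefield 0.

*Case 1: $|J|\le q$.* Extend $J$ to a set $H$ of size $q$. It is not a cover, so $\sum_{i\in H}s_{i,w}<\tau_w$ for some $w\in[W]$. Buying level $w$ throughout $H$ costs less than $C(qw)$, and so gives $I\le qw-1$. Buying level 0 or level $W$ throughout $H$ gives $I=0$ or $I\le qW$, respectively.

Mix level $w$ with one of these two so that the mean level is $\rho W$. If $w\ge\rho W$, level $w$ has probability $\rho W/w\ge1/2$. Otherwise it has probability $(1-\rho)W/(W-w)$, which is at least $1/2$ because $2\gamma W\le1\le w$. Thus (4) holds, and $U_i\ge\eta\gamma$ on $H$.

*Case 2: $|J|>q$.* For $i\in J$, let $\pi_i=1-\sigma_i/(\eta\rho)\in(0,1]$. We have $\sum_{i\in J}\sigma_i\ge|J|/q-1$ and $1/(\eta\rho)\ge2q$. Therefore

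$$\sum_{i\in J}\pi_i\le2q-|J|\le q-1 .$$

The polytope $\{\pi\in[0,1]^J:\sum_i\pi_i\le q-1\}$ has integral vertices. So some random subset of $J$, always of size at most $q-1$, contains each $i$ with probability $\pi_i$. With probability $\rho$, buy level $W$ on this subset. Otherwise buy nothing.

Each $i\in J$ then has $U_i=\eta(\rho\pi_i-\frac12)+\sigma_i=\eta\gamma$. The cost is at most $(q-1)(BW^2+M)<C(qW)$. Hence $\mathbb E\,I\le\rho(qW-1)$, which gives (4).

This proves (3). Rescaling the payoffs to $[0,1]$ leaves a gap of $1/(16q^2W)$.

**Part (a).** Set Cover is the case $M=1$, $\tau=(1,\dots,1)$, and the gap is inverse polynomial in its input size.

**Part (b).** We use the standard technique of grouping variables, as in Pătraşcu and Williams (2010). Take a 3SAT formula with $\nu$ clauses of three literals each. Add two fresh variables to every clause. The formula is satisfiable if and only if some assignment makes exactly three of the five literals true in every extended clause.

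Split the at most $5\nu$ variables evenly into $q$ groups, and the clauses evenly into $q$ blocks. Let $M=6^{\lceil\nu/q\rceil}$. For each group and each assignment to it, define numbers $Y_1,\dots,Y_q$ as follows. The number $Y_h$ has one base-6 digit for each clause in block $h$, and this digit counts the true literals that the group contributes to the clause. Create a vector with $W=3q$ coordinates: the numbers $Y_h$, the numbers $M-Y_h$, and the indicator vector of the group.

Let $Y_h^*$ have digit 3 for every clause in block $h$. The targets for the three kinds of coordinates are $Y_h^*$, $qM-Y_h^*$ and $1$.

A cover must take one vector from each group, and its values of $Y_h$ must sum to exactly $Y_h^*$. There are no carries, because a clause has five literals. So a cover exists if and only if the formula is satisfiable.

Given a small fixed $\varepsilon$, choose $q=\lfloor(100\varepsilon)^{-1/3}\rfloor$. The gap $1/(48q^3)$ exceeds $2\varepsilon$, so an $\varepsilon$-approximation decides the formula. The game has size and construction time $O(2^{A\nu/q})$, where $A$ is an absolute constant and the implied factor depends only on $q$. Since $\varepsilon^{-1/3}\le10q$, an algorithm as in (b) would solve 3SAT in time $O(2^{A\nu/q}+2^{10Ac\nu})$. For $c=\delta/(10A)$ and $q\ge A/\delta$, this contradicts ETH. ∎

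### A.8 Proof of Proposition 3

Compute $\underline v$ and a max-min strategy by Proposition 1(b). Let $t_i^*$ be the probability that this strategy sends the soldier to battlefield $i$.

For a strategy $y$, let $A_i(y)$ and $B_i(y)$ be Player 2's best expected payoffs on battlefield $i$ without and with her soldier. Put $f_i(t)=(1-t)A_i(y)+tB_i(y)$. Then $\mathrm{BR}(y)$ is the maximum of $\min_if_i(t_i)$ over probability vectors $t$. Each $f_i$ is nondecreasing, and $f_i(t_i^*)\ge\underline v$.

We claim that $\mathrm{BR}(y)\le\underline v$ if and only if one of the following holds:

1. $B_i(y)\le\underline v$ for some $i$;
2. $f_i(t_i^*)\le\underline v$ for every $i$ with $t_i^*>0$.

Condition 1 suffices because $f_i\le B_i(y)$. Condition 2 suffices because every probability vector $t$ has $t_i\le t_i^*$ for some $i$ in the support of $t^*$.

Suppose both fail, and pick $i$ with $t_i^*>0$ and $f_i(t_i^*)>\underline v$. Move a little probability from $i$ to every other battlefield, keeping $f_i$ above $\underline v$. Every other $f_h$ is affine with $f_h(t_h^*)\ge\underline v$ and $f_h(1)>\underline v$, so it now exceeds $\underline v$ as well. This proves the claim.

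The functions $A_i$ and $B_i$ are maxima of explicitly listed linear functions of $y$. The two conditions therefore amount to $n+1$ linear feasibility problems over $\Gamma_1$. Any solution forms an NE with the max-min strategy. ∎

### A.9 Proof of Theorem 5

Membership is Proposition 1(c). For hardness, take $P$, $T$ and $\lambda_1,\dots,\lambda_L$ from the normal form in Section A.4. We construct a game with $\overline v\le0$ if and only if $T\ne\emptyset$.

**The game.** Put

$$N=5D+1,\quad R=2D+1,\quad m_1=m=2RN,\quad\theta=\frac1{100N^2m^2},\quad\kappa=\frac1{64N}.$$

Take $\varphi$ from Lemma 1 with $c=R$, and $a_i,d_i$ from Lemma 2. Number the vertices of $Z$ from $0$ to $R-1$, and let $z(j)$ be vertex $j\bmod R$. For $i\in[N]$, define

$$u_i(j,k)=\Big(k-\frac1{N+1}\Big)d_i(z(j))-\theta\big(\varphi(j)-\kappa\,a_i(z(j))\big).$$

On battlefield 0, write $\mu=(m-j)/N$. Player 2 has one action $\alpha$ for each function $\psi_\alpha$ in the list

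$$\varphi(\mu),\qquad-\varphi(\mu),\qquad\lambda_l(z(\lfloor\mu\rfloor))\quad(l\in[L]),$$

and the payoff is

$$u_0(\alpha,j,k)=k-\frac1{N+1}+\theta\big(N\varphi(\mu)+\psi_\alpha(\mu)-\kappa\big).$$

All payoffs strictly increase in $k$. Now raise $j$ by one. In $u_i$, the term $-\theta\varphi(j)$ falls by at least $\theta m$, and the other terms change by at most $3\theta$ in total. In $u_0$, both $(N\pm1)\varphi(\mu)$ fall. Moreover $N\varphi(\mu)$ falls by at least $m$, while $\lambda_l$ changes by at most 2. Since $m>3$, all payoffs strictly decrease in $j$.

**Best responses.** Fix a strategy $y$, that is, a random allocation $(j_0,\dots,j_N)$. Then $\mu$ is the mean of $j_1,\dots,j_N$. Put

$$z_i=\mathbb E\,z(j_i),\qquad\bar z=\mathbb E\,z(\lfloor\mu\rfloor),\qquad F=\mathbb E\,\varphi(\mu),\qquad\Psi=\max\{|F|,\lambda_1(\bar z),\dots,\lambda_L(\bar z)\}.$$

Suppose Player 2 sends her soldier to battlefield $i$ with probability $t_i$ and plays her best action on battlefield 0. Then $U_i=d_i(z_i)(t_i-c_i)$ for $i\in[N]$, and $U_0=t_0-c_0$, where

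$$c_i=\frac1{N+1}+\theta\Big(\frac{\mathbb E\,\varphi(j_i)}{d_i(z_i)}-\kappa\beta_i(z_i)\Big),\qquad c_0=\frac1{N+1}-\theta(NF+\Psi-\kappa).$$

The expressions multiplying $\theta$ have absolute value at most $4(N+1)m^2$, so $c_0,\dots,c_N$ are positive. Player 2 can thus make all payoffs positive exactly when $\sum_{i=0}^Nc_i<1$. Hence $\mathrm{BR}(y)\le0$ if and only if

$$\Delta:=\sum_{i=1}^N\frac{\mathbb E\,\varphi(j_i)}{d_i(z_i)}-NF-\Psi-\kappa\Big(\sum_{i=1}^N\beta_i(z_i)-1\Big)\ge0 .$$

**From a solution to a strategy.** Let $z\in T$, and draw a vertex of $Z$ with mean $z$. Given vertex $r$, mix the balanced allocations with $r$ and $r+R$ soldiers per battlefield so that $\varphi$ has mean zero. This is possible because $\varphi(r)<0\le\varphi(r+R)$. Then $z_i=\bar z=z$ and $\mathbb E\,\varphi(j_i)=F=\Psi=0$. Lemma 2(ii) gives $\Delta=0$.

**From a strategy to a solution.** Suppose $\Delta\ge0$, and let $\omega$ be the probability of an unbalanced allocation. Lemma 1 gives

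$$\sum_i\mathbb E\,\varphi(j_i)-NF\le-\frac\omega2,\qquad|\mathbb E\,\varphi(j_i)|\le|F|+6m^2\omega .$$

Since $|1/d_i-1|\le2\theta$ on $Z$, it follows that

$$\sum_i\frac{\mathbb E\,\varphi(j_i)}{d_i(z_i)}-NF\le-\frac\omega2+2N\theta\big(|F|+6m^2\omega\big)\le-\frac{3\omega}8+\frac\Psi2 .$$

On balanced allocations, $z(j_i)=z(\lfloor\mu\rfloor)$. The affine functions $a_i$ and $d_i$ take values in $[0,2]$ on $Z$, so each differs by at most $2\omega$ between $z_i$ and $\bar z$. As $d_i\ge1/2$ and $0\le\beta_i\le1$, we get $|\beta_i(z_i)-\beta_i(\bar z)|\le8\omega$. Using $8N\kappa=1/8$, we obtain

$$0\le\Delta\le-\frac\omega4-\frac\Psi2-\kappa\Big(\sum_i\beta_i(\bar z)-1\Big).$$

All three terms on the right are nonpositive, so all vanish. From $\Psi=0$ we get $\bar z\in P$, and Lemma 2(ii) then gives $\bar z\in T$. ∎
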